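\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cx}{\leq_{\mathrm{cx}}}

\title{Trust Me, I Have a Track Record?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doctor who departs from the treatment favored by a trial may point to a good track record. Using data without doctor identifiers, Shahn and Stensrud bounded the proportion of encounters with doctors whose strategies outperform `treat all'. They assumed that case mix is independent of treatment rules, that no strategy is worse than `treat none', and that usual care ranks between the two trial arms. We determine how far doctor identifiers can improve their bound under the same assumptions, even with unlimited encounters per doctor. For a binary outcome, doctors' success rates add exactly one restriction to any pooled data: the distribution of strategy values must be a mean-preserving contraction of the distribution of success rates. The resulting sharp bound is no better than the pooled bound when success rates are sufficiently dispersed. For bounded outcomes, we also characterize what complete doctor level records identify, in closed form when they are compatible with random assignment given observed case mix. The sharp lower bound is always zero. A limit on the variance due to case mix can restore a positive lower bound, but the limit may have to be very strict. In one example, attributing $0.8\%$ of the variance to case mix removes every apparently superior doctor.
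\end{abstract}

\section{Introduction}

Suppose that a trial favors treatment and your doctor advises against it. Asked why you should believe them, the doctor shows you that their patients, over a long career, have done better than the treated arm of the trial. You might worry that skilled doctors attract healthier patients. But suppose you are assured that the kinds of patients a doctor sees are unrelated to how that doctor makes decisions. How much do such records now reveal?

\citet{ss} work under this assurance. They also assume that no doctor's strategy is worse than `treat none', and they derive a sharp upper bound on the proportion of encounters with doctors who outperform `treat all'. The bound uses four population means. Their Remark 3 explains that long records identify the proportion exactly under a further condition: each doctor's patients are drawn from, or can be standardized to, the target population. This leaves open what records contribute under the assumptions of the bound itself, which allow case mix to vary in unmeasured ways.

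We answer that question. For a binary outcome, rank doctors by their long run success rates and find the largest top group whose \emph{average} rate reaches the target. The sharp upper bound is the smaller of the size of this group and the sharp bound from pooled data, whichever pooled data are used (Theorem \ref{thm:rates}). Theorem \ref{thm:records} covers complete records of covariates, treatments and bounded outcomes. It shows that no such records can establish that even one doctor outperforms `treat all', including when a trial is run in every doctor's practice. Theorem \ref{thm:variance} gives two-sided bounds when doctors' mean outcomes have a density and the variance due to case mix is limited by assumption.

Adjustment for measured case mix is central to provider profiling \citep{normand}. Distributions of decision makers' behavior have been studied under experimental or quasi-random assignment \citep{kline,chan}, and \citet{shahn} bounds the performance of oracle time-varying strategies. Closer to our argument, \citet{dgm} use mean-preserving spreads to characterize rational expectations, and \citet{kallus} uses tail averages to bound treatment effect risk. The top group calculation is classical \citep{bd,dg}. It is known as the buffered probability of exceedance \citep{mu} and also arises in Bayesian persuasion \citep{gk}. Given this work, validity of our upper bound is easy. The main contribution is sharpness, which requires independent case mixes and treatment rules that reproduce the trial, usual care and the track records together.

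\section{Setting}

An encounter consists of a doctor $D$, patient characteristics $Z$, and potential outcomes $Y(0),Y(1)\in[0,1]$. Doctor $d$ has a treatment rule $g_d$ and a case mix $F_d$, the law of $Z$ given $D=d$. Under usual care, $A=g_D(Z)\in\{0,1\}$ and $Y=Y(A)$. Measured covariates $X$ are a function of $Z$. Doctors are weighted by encounters, all spaces are standard Borel, and rules are jointly measurable.

A \emph{model} is any such distribution in which $E\{Y(a)\mid Z,D\}=m_a(Z)$ for some functions $m_0,m_1$. As in \citet{ss}, $Z$ is otherwise unrestricted and may include the potential outcomes. Let $\bar F=E(F_D)$ be the population law of $Z$, and define
\[
V^d=\int m_{g_d(z)}(z)\,d\bar F(z),\qquad
R^d=\int m_{g_d(z)}(z)\,dF_d(z)=E(Y\mid D=d).
\]
Thus $V^d$ is the value of doctor $d$'s strategy in the whole population, and $R^d$ is the doctor's \emph{track record} on their own patients. We write $\mu$ for the law of $V^D$ and $\nu$ for the law of $R^D$.

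Let $V_T=E\{Y(1)\}$, $V_C=E\{Y(0)\}$, $V_U=E(Y)$ and $p=P(A=1)$. Throughout, $V_T>V_U>V_C$. A model is \emph{admissible} if it satisfies the two assumptions of Shahn and Stensrud.

\begin{assumption}\label{a1}
$F_D$ is independent of $g_D$. That is, $g_D=g(\Theta,\cdot)$ for an index $\Theta$ that is a function of $D$ and is independent of $F_D$.
\end{assumption}

\begin{assumption}\label{a2}
$P(V^D\geq V_C)=1$.
\end{assumption}

\noindent Random assignment of patients is the special case of Assumption \ref{a1} in which $F_D$ is constant. For a margin $\delta^*\in[0,1-V_T]$, the target is
\[
\pi=P(V^D\geq t),\qquad t=V_T+\delta^*.
\]
The \emph{identified set} for $\mu$ or $\pi$ is the set of its values over admissible models that reproduce the data. We distinguish two kinds of data, both free of sampling error.

\emph{Pooled data} are any function of the laws of $(X,A,Y(0))$ and $(X,A,Y(1))$ that determines $V_T$, $V_C$ and $V_U$. They may be as coarse as these means, or as detailed as the usual care law of $(X,A,Y)$ together with the trial laws of $(X,Y(a))$.

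\emph{Doctor level data} are any function of the law of $L_D$ that determines $V_T$, $V_C$ and $\nu$, where $L_d$ is the law of $(X,A,Y(0),Y(1))$ given $D=d$. They may include all pooled data, unlimited usual care records for each doctor, and a trial in each doctor's own patients.

\section{Some preliminary results}

Theorem 1 of \citet{ss} states that the sharp upper bound on $\pi$ given $(V_T,V_C,V_U,p)$ is
\[
B=\min\left\{\frac{V_U-V_C}{t-V_C},\ \frac{1-p-(V_T-V_U)}{2\delta^*}\right\}
\]
when $\delta^*\leq\min\{V_C,1-V_T\}$, with the second term omitted if $\delta^*=0$. For larger margins, $B=0$. Their proof attains $B$ with binary potential outcomes.

Write $\mu\cx\lambda$, and call $\mu$ a mean-preserving contraction of $\lambda$, if $\int\varphi\,d\mu\leq\int\varphi\,d\lambda$ for every convex $\varphi$. Let $Q_\lambda$ be the quantile function of $\lambda$, and put
\[
\Psi_\lambda(u)=\int_{1-u}^1Q_\lambda(s)\,ds,\qquad
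H_\lambda(t)=\max\{u\in[0,1]:\Psi_\lambda(u)\geq ut\}.
\]
In words, $H_\lambda(t)$ is the mass of the largest upper tail of $\lambda$ with mean at least $t$. We use two standard facts; see \citet[Section 3.A]{shaked} for background. First, $\mu\cx\lambda$ exactly when $\Psi_\mu\leq\Psi_\lambda$ with equality at $1$. Second, for $S\sim\lambda$, $\Psi_\lambda(u)$ is the maximum of $E(Sh)$ over random $h\in[0,1]$ with $E(h)=u$, and a function of $S$ attains it.

For a doctor level variable $W$, let $Q(u\mid W)$ be the conditional quantile function of $R^D$. Let $\nu_W$ be the law with quantile function $E\{Q(u\mid W)\}$. When $W$ is constant, $\nu_W=\nu$.

\begin{lemma}\label{lem:necessary}
Under Assumption \ref{a1}, $E(R^D\mid\Theta)=V^D$. Moreover, $\mu\cx\nu_W$ for every function $W$ of $F_D$. In particular, $\mu\cx\nu$.
\end{lemma}
\begin{proof}
Averaging $R^D$ over $F_D$ with $\Theta$ fixed replaces $F_D$ by $\bar F$, which gives the first claim. Let $h$ be a function of $V^D$ attaining $\Psi_\mu(u)$. It is independent of $W$, so $E(h\mid W)=u$. Hence
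\[
\Psi_\mu(u)=E(V^Dh)=E(R^Dh)\leq E\int_{1-u}^1Q(s\mid W)\,ds=\Psi_{\nu_W}(u),
\]
with equality at $u=1$.
\end{proof}

For $u\in[0,1)$, let $\beta_u$ put mass $u$ at $t$ and mass $1-u$ at $(V_U-ut)/(1-u)$. The second point is below $t$.

\begin{lemma}\label{lem:two}
Let $\lambda$ be a law on $[0,1]$ with mean $V_U$. Then $\lambda[t,1]\leq H_\lambda(t)<1$, and $\beta_u\cx\lambda$ if and only if $u\leq H_\lambda(t)$. If $\mu\cx\lambda$, then $\mu[t,1]\leq H_\lambda(t)$.
\end{lemma}
\begin{proof}
The first claim follows from the definition and $V_U<t$. The function $\Psi_{\beta_u}$ linearly interpolates $(0,0)$, $(u,ut)$ and $(1,V_U)$. Because $\Psi_\lambda$ is concave, it dominates this function exactly when $\Psi_\lambda(u)\geq ut$, that is, when $u\leq H_\lambda(t)$. Finally, $\Psi_\mu\leq\Psi_\lambda$ implies $\mu[t,1]\leq H_\mu(t)\leq H_\lambda(t)$.
\end{proof}

\section{When to trust a track record?}

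The lemmas give $\pi\leq H_\nu(t)$. One might hope to do better by combining $\nu$ with pooled data, because the same patients and rules must explain both. For binary outcomes, the combination yields nothing further.

\begin{theorem}\label{thm:rates}
Suppose that the potential outcomes are binary. Fix pooled data reproduced by some admissible model, and let $\mathcal I_0$ and $\Pi_0$ be their identified sets for $\mu$ and $\pi$. Then $\Pi_0$ is an interval containing $0$. For every law $\nu$ on $[0,1]$ with mean $V_U$, the identified sets given the pooled data and $R^D\sim\nu$ are
\[
\{\mu\in\mathcal I_0:\mu\cx\nu\}
\qquad\text{and}\qquad
\Pi_0\cap[0,H_\nu(t)].
\]
Every member of these sets is attained by a model in which, of any two doctors' rules, one does at least as well as the other on every patient.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The last statement means that even assuming a perfect ranking of doctors by skill would not narrow these sets. Taking the pooled data to be the four means gives the exact improvement of $B$.

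\begin{corollary}\label{cor}
Let $Y\in[0,1]$, let $(V_T,V_C,V_U,p)$ be reproduced by some admissible model, and let $\nu$ be a law on $[0,1]$ with mean $V_U$. The identified set for $\pi$ given these four means and $\nu$ is
\[
\bigl[\,0,\ \min\{B,H_\nu(t)\}\,\bigr].
\]
\end{corollary}
\begin{proof}
Both upper bounds are valid for $Y\in[0,1]$. A binary model attains $B$, so Theorem \ref{thm:rates} attains every value in the interval.
\end{proof}

For example, \citet{ss} consider $V_C=0.17$, $V_U=0.20$, $V_T=0.22$, $p=0.97$ and $\delta^*=0.02$, for which $B=25\%$. If track records are uniform on $0.20\pm w$, with $0.04\leq w\leq0.20$, then $H_\nu(0.24)=1-0.04/w$. At $w=0.05$, the records of $10\%$ of doctors reach the target, and $\pi$ can be anywhere from $0$ to $20\%$. Once $w\geq0.054$, knowing every doctor's success rate exactly leaves the interval from $0$ to $25\%$ unchanged.

We next allow the analyst to see whom each doctor treats, and any other doctor level data. For a model $N$, write $\nu^N$ for the law $\nu_W$ computed in $N$ with $W=F_D$.

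\begin{theorem}\label{thm:records}
Let $Y\in[0,1]$, and fix doctor level data reproduced by at least one model.
\begin{enumerate}
\item[(i)] A law $\mu$ is in the identified set if and only if $\mu[V_C,1]=1$ and $\mu\cx\nu^N$ for some model $N$, admissible or not, that reproduces the data. In particular, the identified set is closed under mean-preserving contractions and contains the point mass at $V_U$. The sharp lower bound on $\pi$ is zero.
\item[(ii)] Let $W$ be a function of the doctor's distribution of $X$ and of the doctor's covariate-specific means of $Y(0)$ and $Y(1)$. Suppose that the data determine the law of $(W,R^D)$ and are reproduced by some model in which $F_D$ is a function of $W$. Then the identified sets for $\mu$ and $\pi$ are
\[
\{\mu:\mu\cx\nu_W,\ \mu[V_C,1]=1\}
\qquad\text{and}\qquad
\left[0,\ \min\left\{\frac{V_U-V_C}{t-V_C},\,H_{\nu_W}(t)\right\}\right].
\]
\end{enumerate}
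\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The condition in (ii) says that the data do not refute random assignment among doctors with the same observed case mix $W$. If they do not refute random assignment overall, we can take $W$ constant. Treatment records, covariates and trials within practices then add nothing to $(V_T,V_C,\nu)$.

The next example shows that the ambiguity does not require doctors to see very different patients.

\begin{example}\label{ex}
No covariates are measured, and $(Y(1),Y(0))$ equals $(1,0)$, $(0,1)$, $(1,1)$ and $(0,0)$ with probabilities $0.52$, $0.34$, $0.06$ and $0.08$. Thus $V_T=0.58$ and $V_C=0.40$. Doctors treat only patients who benefit. An independent uniform component of $Z$ lets a rule treat any fixed fraction of a group.

In the first model, patients are randomly assigned, and the mass of patients a doctor treats is uniform on $[0,0.20]$. Then $R^D=V^D$ is uniform on $[0.40,0.60]$, and $10\%$ of doctors strictly outperform `treat all'.

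In the second model, patients who benefit form three groups. Their masses in a doctor's practice are $0.16$, $0.18+\epsilon$ and $0.18-\epsilon$, where $\epsilon$ is uniform on $[-0.02,0.02]$ and independent of the rule. Four fifths of doctors treat only part of the first group, with treated mass uniform on $[0,0.16]$. The others treat exactly the second group. The treated mass is again uniform on $[0,0.20]$, so $L_D$ has the same law as before. Now no doctor strictly outperforms `treat all', while $20\%$ equal it. Every case mix has density between $8/9$ and $10/9$ relative to the population.

At $\delta^*=0$ the original bound is $B=5/9$. Theorem \ref{thm:records} shows that complete records improve it to exactly $1/5$.
\end{example}

How small must case mix differences be before records establish that superior doctors exist? By Lemma \ref{lem:necessary}, the variance of track records that is due to case mix is
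\begin{equation}\label{eq:var}
E\{(R^D-V^D)^2\}=\operatorname{var}(R^D)-\operatorname{var}(V^D).
\end{equation}
Suppose that $\nu$ has a density that is positive on $(x_0,x_1)$ and zero elsewhere, with $t<x_1$. For $b\in[t,x_1]$, define $a(b)\in(x_0,t]$ and $k(b)$ by
\[
\int_{a(b)}^b(x-t)\,d\nu(x)=0,\qquad k(b)=\int_{a(b)}^b(x-t)^2\,d\nu(x).
\]
The point $a(b)$ exists because $V_U<t$, and it is unique and continuous in $b$. The function $k$ increases continuously and strictly from $0$ to $\kappa^*=k(x_1)$.

\begin{theorem}\label{thm:variance}
Let $Y\in[0,1]$ and let $\nu$ be as above. For $0<\kappa\leq\kappa^*$, choose $b$ with $k(b)=\kappa$ and put $a=a(b)$. If Assumption \ref{a1} holds and $E\{(R^D-V^D)^2\}\leq\kappa$, then
\begin{equation}\label{eq:two}
\nu(b,1]\ \leq\ P(V^D>t)\ \leq\ P(V^D\geq t)\ \leq\ \nu[a,1].
\end{equation}
Suppose further that the doctor level data allow track records to be taken at face value, in the sense that $\nu$ is in their identified set for $\mu$. Then, among admissible models that reproduce the data and obey the variance limit, one attains both outer bounds, and $\pi$ takes every value in $\bigl(\nu(b,1],\,\nu[a,1]\bigr]$.
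\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Under the face value condition, $\kappa^*$ is therefore the smallest case mix variance that can explain away every doctor above $t$. The bounds also close slowly. If the density $f$ is continuous at $t$, then $\kappa\sim f(t)(b-a)^3/12$ as $\kappa\to0$, so their width satisfies
\[
\nu[a,b]\sim\{12f(t)^2\kappa\}^{1/3}.
\]
For uniform track records, let $q=\nu[t,1]$ and $\rho=\kappa/\operatorname{var}(R^D)$. The bounds are then exactly $q\pm\rho^{1/3}/2$, for $\rho\leq(2q)^3$. In Example \ref{ex}, $q=10\%$. Allowing case mix to explain $0.1\%$ of the variance gives bounds of $5\%$ and $15\%$. Allowing $0.8\%$ gives $0$ and $20\%$, and the second model attains both.

\begin{remark}[Finite records]
The average $\widehat R$ of any fixed number of encounters drawn from a doctor's practice satisfies $E(\widehat R\mid\Theta)=V^D$. Computing $H$ from the law of $\widehat R$ therefore gives a valid upper bound without deconvolution. In the other direction, suppose that doctors are sampled independently and contribute fixed numbers of conditionally independent encounters. The law of the sample then depends only on the law of $L_D$. By Theorem \ref{thm:records}(i), any test of the hypothesis that every doctor is worse than `treat all', if valid over admissible models, has power no greater than its level.
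\end{remark}

\begin{remark}[When treatment records help]
The compatibility condition in Theorem \ref{thm:records}(ii) cannot be dropped. Let $V_T=0.65$ and $V_C=0.45$. Suppose that $(A,Y)$ equals $(1,1),(1,0),(0,1),(0,0)$ with probabilities $(0.7,0.1,0.1,0.1)$ for half of the doctors and $(0.3,0.5,0.1,0.1)$ for the others. At $\delta^*=0.05$, the four means and $\nu$ allow any $\pi\in[0,0.6]$. However, $E\{Y(1)\mid D\}$ is at least $0.7$ in the first group and at most $0.5$ in the second. Group membership, and hence $R^D$, is thus a function of $F_D$. Lemma \ref{lem:necessary} forces $V^D=V_U$, so the full records give $\pi=0$.
\end{remark}

\begin{remark}[One randomly assigned patient per doctor]
Suppose that each doctor also applies their rule to one patient drawn at random from the population, with outcome $Y'$. Then $E(Y'\mid D)=V^D$, so $\operatorname{cov}(Y',R^D)=\operatorname{var}(V^D)$. This identifies \eqref{eq:var}. In the setting of Theorem \ref{thm:variance}, a value below $\kappa^*$ gives a positive lower bound, which no number of usual care encounters could provide. We do not claim that \eqref{eq:two} is sharp for these richer data. The idea resembles the use of school lotteries to validate value-added estimates \citep{angrist}.
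\end{remark}

\section{Discussion}

Independence of case mix and treatment rules makes track records correct on average among doctors who share a rule. It does not make any one record correct. Records consequently limit how much strategies can differ in value, but they never show that the values differ at all. The additional sampling condition in Remark 3 of \citet{ss} is what turns this one-sided information into identification.

Our results have limits. Theorem \ref{thm:rates} concerns binary outcomes, and Theorem \ref{thm:records}(i) is not a closed form. The general constructions may use case mixes with little or no overlap, so a quantitative overlap assumption could narrow the bounds, although Example \ref{ex} shows that substantial ambiguity can survive strong overlap. We have also considered only one treatment decision, and the value of a rule in the whole population. A doctor whose rule suits their own patients may serve them well without having a high value of $V^d$.

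\section*{Appendix}
\subsection*{Appendix A: Proof of Theorem \ref{thm:rates}}

We will give each patient a difficulty $M$, uniform in the population, such that a doctor of value $v$ succeeds exactly when $M\leq v$. A practice with difficulty distribution function $G$ then gives that doctor the track record $G(v)$. The following lemma is used twice: once to preserve the pooled data, and once to produce the track records.

\begin{lemma}\label{lem:cdf}
If $\mu\cx\lambda$ are laws on $[0,1]$, there is a random distribution function $G$ on $[0,1]$ such that $E\{G(v)\}=v$ for every $v\in[0,1]$, and $G(V)\sim\lambda$ when $V\sim\mu$ is independent of $G$.
\end{lemma}
\begin{proof}
We use a theorem of \citet{kellerer}; see \citet[Lemma 3.3 and the preceding discussion]{bhs}. If $\mu\cx\lambda$, there are a probability kernel $K_v$ with $\int K_v\,d\mu(v)=\lambda$ and a set $J$ with $\mu(J)=1$, on which $K_v$ has mean $v$ and is stochastically nondecreasing in $v$.

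We may assume that $J\subset[0,1]$ and that these $K_v$ are concentrated on $[0,1]$. Add $0$ and $1$ to $J$, with $K_0$ and $K_1$ the corresponding point masses. By stochastic monotonicity, the Wasserstein-1 distance between $K_v$ and $K_w$ is $|v-w|$. Thus $K$ extends continuously to the closure of $J$. Extend it over the remaining gaps by linear interpolation. Both extensions preserve the mean property and monotonicity.

Let $q_v$ be the quantile function of $K_v$, and let $\xi$ be uniform on $(0,1)$. Set $G(1)=1$ and $G(v)=\lim_{w\downarrow v}q_w(\xi)$ for $v<1$. This is a random distribution function, and $E\{G(v)\}=v$ by bounded convergence. Since $G(v)\geq q_v(\xi)$ and their means agree, $G(v)\sim K_v$ for every $v$. Integrating over $\mu$ gives $G(V)\sim\lambda$.
\end{proof}

We now prove the following claim.
\begin{quote}
If a binary admissible model has $V^D\sim\mu'$, and if $\mu\cx\mu'$ and $\mu\cx\nu$, then some binary admissible model with the same pooled data has $V^D\sim\mu$, $R^D\sim\nu$, and rules ordered as in the theorem.
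\end{quote}

\emph{Step 1: the patients.} We may assume that $Y(0)$ and $Y(1)$ are components of $Z$. Indeed, redraw them given $(Z,D)$ as independent Bernoulli variables with means $m_0(Z)$ and $m_1(Z)$, and append them to $Z$. This preserves admissibility and $V^D$. It also preserves each law of $(X,A,Y(a))$, because a binary law is determined by its mean.

Assumption \ref{a1} implies that $Z$ is independent of $\Theta$. Let $y(\theta,z)\in\{0,1\}$ be the outcome of patient $z$ under rule $\theta$, and put
\[
e(z)=E\{g(\Theta,z)\},\qquad s(z)=E\{y(\Theta,z)\}.
\]
Then $e(Z)=P(A=1\mid Z)$, so the pooled data are determined by $\bar F$ and $e$.

\emph{Step 2: the most dispersed values.} Let $\Gamma$ be the distribution function of $1-s(Z)$. Let $\mu^*$ be the law of $V^*=\Gamma(U)$, with $U$ uniform. For any function $h\in[0,1]$ of $\Theta$ with mean $u$,
\[
E(V^Dh)=\int E\{y(\Theta,z)h\}\,d\bar F(z)
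\leq E\min\{u,s(Z)\}
=\int_{1-u}^1\Gamma(x)\,dx=\Psi_{\mu^*}(u).
\]
Equality holds at $u=1$. Hence $\mu\cx\mu'\cx\mu^*$.

\emph{Step 3: the difficulties.} Couple $Z$ with a uniform variable $M^*$ so that $\Gamma^{-1}(M^*)=1-s(Z)$, where $\Gamma^{-1}$ is the quantile function. If $V^*$ is independent of $(Z,M^*)$, then
\[
P(M^*\leq V^*\mid Z,M^*)=1-\Gamma^{-1}(M^*)=s(Z).
\]
Apply Lemma \ref{lem:cdf} to $\mu\cx\mu^*$ to obtain $G^*$, independent of $(Z,M^*)$, and put $M=\inf\{v:G^*(v)\geq M^*\}$. The events $\{M\leq v\}$ and $\{M^*\leq G^*(v)\}$ coincide, so $M$ is uniform. Take $V\sim\mu$ independent of $(Z,M^*,G^*)$. Then $G^*(V)\sim\mu^*$ is independent of $(Z,M^*)$, and therefore
\begin{equation}\label{eq:match}
P(M\leq V\mid Z)=s(Z).
\end{equation}

\emph{Step 4: the rules.} Let $Z'=(Z,M,\eta)$, with $\eta$ an independent uniform variable, and denote its law by $\bar F'$. Define a rule $g'_v$ for each $v\in[0,1]$. If $Y(0)\neq Y(1)$, it chooses the successful arm when $M\leq v$ and the unsuccessful arm otherwise. If $Y(0)=Y(1)$, it treats when $\eta\leq e(Z)$. Every patient's outcome is nondecreasing in $v$.

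Suppose that $Z'\sim\bar F'$ and $V\sim\mu$ are independent. For patients who benefit from treatment, $s=e$, and for patients who are harmed, $s=1-e$. Thus \eqref{eq:match} gives $P\{g'_V(Z')=1\mid Z\}=e(Z)$ for these patients. The same identity holds by construction for unaffected patients, so the pooled data are preserved.

Moreover, the outcome under $g'_V$ equals $1\{M\leq V\}$ almost surely. For affected patients this is the definition. For unaffected patients it follows from \eqref{eq:match}, since $s(Z)\in\{0,1\}$ is their outcome under either arm. Hence $g'_v$ has population value $v$ for $\mu$-almost every $v$.

\emph{Step 5: the case mixes.} Apply Lemma \ref{lem:cdf} to $\mu\cx\nu$ to obtain $G$. A doctor is a pair $D'=(V,G)$ with independent components. The doctor uses $g'_V$. Their patients are generated by drawing $M$ from $G$, and then $(Z,\eta)$ from its conditional law given $M$ under $\bar F'$.

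The case mix depends only on $G$ and the rule only on $V$, so Assumption \ref{a1} holds. Because $E\{G(v)\}=v$, the population law of $Z'$ is $\bar F'$, and $Z'$ is independent of $V$. Step 4 therefore applies. It gives the original pooled data and, almost surely,
\[
V^{D'}=V\sim\mu,\qquad R^{D'}=P(M\leq V\mid V,G)=G(V)\sim\nu.
\]
Finally, $\mu\cx\mu'$ implies $E(V_C-V)_+=0$, which is Assumption \ref{a2}. This proves the claim.

\emph{Step 6: the identified sets.} The claim with $\mu'=\mu$, together with Lemma \ref{lem:necessary}, gives the identified set for $\mu$. The claim with $\nu=\mu$ shows that $\mathcal I_0$ is closed under mean-preserving contractions.

Suppose that $\pi\in\Pi_0$ is attained by $\mu'\in\mathcal I_0$. For every $u\in[0,\pi]$, Lemma \ref{lem:two} gives $\beta_u\cx\mu'$. Thus $\beta_u\in\mathcal I_0$ and $u\in\Pi_0$, so $\Pi_0$ is an interval containing $0$. If also $\pi\leq H_\nu(t)$, then $\beta_\pi\cx\nu$, and $\pi$ remains attainable given $\nu$. Conversely, Lemmas \ref{lem:necessary} and \ref{lem:two} exclude every $\pi>H_\nu(t)$. \qed

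\subsection*{Appendix B: Proof of Theorem \ref{thm:records}}

Necessity in (i) follows from Assumption \ref{a2} and Lemma \ref{lem:necessary}, with $N$ the admissible model itself.

For sufficiency, fix a model $N$ that reproduces the data, and let $\mu\cx\nu^N$ with $\mu[V_C,1]=1$. Write $\bar Q(u)=E\{Q(u\mid F_D)\}$, computed in $N$. We repeatedly use the fact that a conditional law on a standard Borel space can be sampled by a measurable function of the conditioning variable and an independent uniform variable.

On an extension of $N$ there is a uniform $U$, independent of $F_D$, with $R^D=Q(U\mid F_D)$. Let $d_0(\phi,u,\zeta)$ sample $D$ given $F_D=\phi$ and $U=u$, using a uniform $\zeta$. If $\Phi$ has the law of $F_D$ and $\Phi,U,\zeta$ are independent, then $d_0(\Phi,U,\zeta)$ has the law of $D$. Almost surely, its case mix is $\Phi$ and its track record is $Q(U\mid\Phi)$.

By \citet{strassen}, $\mu\cx\nu^N$ implies that there are $V\sim\mu$ and $S\sim\nu^N$ with $E(S\mid V)=V$. Represent $S$ as $\bar Q$ evaluated at a uniform variable, and sample that variable given $V$. This yields a measurable $\psi$ such that, for an independent uniform $\xi$,
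\[
\psi(V,\xi)\text{ is uniform},\qquad E[\bar Q\{\psi(V,\xi)\}\mid V]=V.
\]

Take $V,\Phi,\xi,\zeta$ independent. Put $\Omega=(\Phi,\xi,\zeta)$ and
\[
d(V,\Omega)=d_0\{\Phi,\psi(V,\xi),\zeta\},
\]
which has the law of $D$. In the new model a doctor is $D'=(V,\Omega)$. Given $D'$, draw $(Z,Y(0),Y(1))$ from its law in $N$ given $D=d(V,\Omega)$. Set $Z'=(Z,\Omega)$, keep $X$ as the same function of $Z$, and let the doctor use the rule
\[
g'_V(z,\omega)=g_{d(V,\omega)}(z).
\]
Then $E\{Y(a)\mid Z',D'\}=m_a(Z)$, so this is a model. Also $L_{D'}=L_{d(V,\Omega)}$, so it reproduces the data.

The rule depends only on $V$. The case mix is almost surely the product of $\Phi$ and the point mass at $\Omega$, and depends only on $\Omega$. Assumption \ref{a1} therefore holds, and Lemma \ref{lem:necessary} gives
\[
V^{D'}=E(R^{D'}\mid V)=E[Q\{\psi(V,\xi)\mid\Phi\}\mid V]=E[\bar Q\{\psi(V,\xi)\}\mid V]=V.
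\]
Thus $V^{D'}\sim\mu$, and Assumption \ref{a2} holds. The remaining statements in (i) follow because a contraction of a law on $[V_C,1]$ stays on $[V_C,1]$, and the point mass at $V_U$ is a contraction of every $\nu^N$.

For (ii), $W$ is a function of $F_D$ in every model, because the doctor's distribution of $X$ and covariate-specific means are determined by $F_D$, $m_0$ and $m_1$. Lemma \ref{lem:necessary} gives necessity of $\mu\cx\nu_W$. In the model $N$ supplied by the hypothesis, $F_D$ and $W$ determine each other. Hence $\nu^N=\nu_W$, and (i) gives sufficiency.

Finally, $\pi\leq H_{\nu_W}(t)$ by Lemma \ref{lem:two}, and $\pi\leq(V_U-V_C)/(t-V_C)$ by Markov's inequality applied to $V^D-V_C$. If $u\geq0$ satisfies both inequalities, then $\beta_u\cx\nu_W$ and $\beta_u[V_C,1]=1$. Thus $\pi=u$ is attained. \qed

\subsection*{Appendix C: Proof of Theorem \ref{thm:variance}}

We use a convex majorant, following the method of \citet{dm}. Since $\kappa>0$, we have $a<t<b$. Put $c=1/\{(t-a)(b-a)\}$ and
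\[
\varphi(x)=
\begin{cases}
c(x-t)^2, & x\leq a,\\
1+c(b-t)(x-t), & a\leq x\leq b,\\
1+c(x-t)^2, & x\geq b.
\end{cases}
\]
The pieces agree at $a$ and $b$, and the slope increases at both points. Thus $\varphi$ is convex. It also satisfies
\[
\varphi(x)\geq1\{x\geq t\}+c(x-t)^2.
\]
Outside $[a,b]$ this is an equality. On $[a,t)$ it follows from $\varphi(x)\geq\varphi(a)=c(a-t)^2$. On $[t,b]$ it follows from $(b-t)(x-t)\geq(x-t)^2$.

Lemma \ref{lem:necessary} and the definitions of $a$ and $b$ now give
\[
P(V^D\geq t)+cE\{(V^D-t)^2\}
\leq E\{\varphi(R^D)\}
=\nu[a,1]+c\bigl[E\{(R^D-t)^2\}-\kappa\bigr].
\]
By \eqref{eq:var}, $E\{(R^D-t)^2\}-E\{(V^D-t)^2\}\leq\kappa$. Therefore $P(V^D\geq t)\leq\nu[a,1]$. The same calculation for $-V^D$, $-R^D$, $-t$ and the interval $[-b,-a]$ gives $P(V^D\leq t)\leq\nu[0,b]$. This proves \eqref{eq:two}.

Suppose now that $\nu$ is in the identified set. Replace its restriction to any interval by an atom of the same mass at its conditional mean. The result is a mean-preserving contraction of $\nu$, so it is in the identified set by Theorem \ref{thm:records}(i). In any admissible model that attains it, \eqref{eq:var} equals the variance removed by the replacement. For a subinterval of $[a,b]$, this is at most $\int_a^b(x-t)^2\,d\nu(x)=\kappa$.

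Collapsing $[a,b]$ places the atom at $t$ and attains both outer bounds. Collapsing $[a(b'),b']$ for $b'\in[t,b]$ gives every $\pi$ from $\nu[t,1]$ to $\nu[a,1]$. Collapsing $[a,b']$ for $b'\in[t,b)$ places the atom below $t$ and gives $\pi=\nu(b',1]$, which covers the remaining values. \qed

\end{document}
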